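\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DG}{\mathsf{D}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{Common Randomness Generation from High-Dimensional Sources with an Unknown Direction of Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study common randomness (CR) generation with one-way communication over a memoryless channel of capacity $0<C<\infty$, when the dimension of the source may grow with the block length. The sender observes i.i.d.\ samples on a Polish alphabet. Each sample of the receiver is a vector that carries a correlated scalar along one unknown direction and white Gaussian noise in all other directions. We assume a finite divergence and a finite fourth moment. We also assume that the possible directions form a group orbit whose normalized mutual information in Gaussian noise converges. We prove a single-letter formula for the CR capacity that holds for every $C$ with at most one exception. In contrast to the case of a fixed source with finite mutual information, the capacity need not be concave in $C$, and it can jump. We determine exactly when and where a jump occurs, and show that it always ends at the G\'acs--K\"orner common information. An example shows that the capacity at the jump can equal either one-sided limit, depending on lower-order terms in the growth of the dimension.
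\end{abstract}

\section{Introduction}

Two parties, Alice and Bob, observe the components of a correlated source, and Alice may talk to Bob over a noisy channel. Their goal is to output the same random variable, with as much entropy as possible. Such common randomness (CR) enlarges identification codes, protects against jamming and provides seeds for secure coding; see the survey \cite{survey}.

Ahlswede and Csisz\'ar \cite{AC} found the CR capacity for finite alphabets. Their formula was later extended to Gaussian sources \cite{gaussian} and to countable alphabets \cite{countable}. Labidi, Ezzine, Wiese, Deppe and Boche \cite{polish} treated sources with finite mutual information on Polish alphabets, such as $\R^d$. They bounded the CR capacity by the left and right limits of a single-letter function at the channel capacity. They noted that similar gaps occur in \cite{fading,epsUCR}, and asked when discontinuities occur, what causes them, and which values the capacity takes there. In all of these works the law of the source is known. An unknown law on fixed finite alphabets is treated in \cite{compound}.

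For a fixed source with finite mutual information there is in fact no discontinuity (Lemma~\ref{lem:F} below). But fixing the source and letting the block length $n$ grow removes a basic difficulty of continuous observations. A receiver with a large antenna array or a wideband front end may have as many dimensions as samples, and he does not know in which direction the useful signal lies. What Bob can learn about this direction depends on the random variable that Alice chooses. Whether he can decode that variable depends on what he has learned. To our knowledge, no CR capacity has been determined in such a regime.

Our main contribution is the solution of this coupled problem for one unknown direction in a Gaussian background. Alice observes $X$. Bob observes a vector whose component along an unknown unit vector $\theta\in\Theta_n\subset\R^{d_n}$ is a scalar $S$ correlated with $X$. This covers the rank-one spiked covariance and single-index models, and it contains the model of \cite{polish}. Suppose that $(X,S)$ satisfies a divergence and a moment condition, and that $\Theta_n$ is a group orbit with a limiting information profile. We show that, for every channel capacity $C\in(0,\infty)$ with at most one exception,
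\begin{equation}
C_{CR}=\sup_{q\in[0,1]:\ \Delta(q)<C}F_q\bigl(C-\Delta(q)\bigr). \label{eq:intro}
\end{equation}
Here $F_q$ is the Ahlswede--Csisz\'ar function of the scalar source that Bob would obtain from a beam having squared overlap $q$ with $\theta$, and $\Delta(q)$ is an explicit price. In effect, part of the channel capacity buys alignment, although Alice knows nothing about $\theta$.

For this class of sources, \eqref{eq:intro} answers the questions of \cite{polish}. A jump can occur only at $C=\Delta(1)$, the price of perfect alignment. It occurs exactly when the G\'acs--K\"orner common information \cite{GK} of $X$ and $S$, which then becomes available, exceeds everything that imperfect alignment can deliver. We show that this happens in natural examples. We also show that the value at the jump is not a function of the limiting parameters of the model.

The proof uses a formula for the asymptotics of likelihood ratios. For independent coordinates, formulas of this type are due to Barbier, Krzakala, Macris, Miolane and Zdeborov\'a \cite{GLM} and to Miolane \cite{Miolane}. In our converse the coordinates are dependent, since we must condition on an arbitrary function of Alice's block. We therefore prove the version we need, using the adaptive interpolation method of Barbier and Macris \cite{BM,GLM} and the Hamilton--Jacobi viewpoint of Mourrat \cite{Mourrat}. A second obstacle is that \eqref{eq:intro} is not concave in $C$, so the converse cannot average over the different ways in which a protocol may behave. We first restrict the protocol to an event on which its likelihood ratios concentrate, and then single-letterize under the conditioned law, in the spirit of \cite{TW}.

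\textit{Paper Outline:} Section~\ref{sec:prelim} collects facts about the Ahlswede--Csisz\'ar function and about Gaussian observations. Section~\ref{sec:model} gives the model and the results. The capacity theorem is proved in Section~\ref{sec:proof} and the remaining results in Section~\ref{sec:examples}. Section~\ref{sec:concl} concludes. The appendix contains the analysis of the likelihood ratios.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, all alphabets are Polish, and $U-X-S$ denotes a Markov chain. We use freely that mutual information is the supremum of its values over finite quantizations.

\subsection{The Ahlswede--Csisz\'ar Function}

For a pair $(X,S)$ with $I(X;S)<\infty$ and for $t\ge0$, let
\[
F^{(X,S)}(t)=\sup\{I(U;X):\ U-X-S,\ I(U;X|S)\le t\}.
\]
Since $I(U;X|S)=I(U;X)-I(U;S)$, this is the function used in \cite{polish}. The G\'acs--K\"orner common information $G(X;S)$ is the supremum of $H(u(X))$ over finite-valued measurable $u,v$ with $u(X)=v(S)$ almost surely. For finite alphabets the next lemma is classical \cite{AK,AC}.

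\begin{lemma}\label{lem:F}
If $I(X;S)<\infty$, then $F=F^{(X,S)}$ is finite, nondecreasing, concave and continuous on $[0,\infty)$, and $F(0)=G(X;S)$.
\end{lemma}
\begin{proof}
We have $G(X;S)\le F(t)\le t+I(X;S)$, and time sharing gives concavity. It remains to show $F(0+)\le G(X;S)$.

Let $\mc C$ be the intersection of the completions of $\sigma(X)$ and $\sigma(S)$, and let $\Pi h=\E[\E[h|X]|S]$. By von Neumann's alternating projection theorem, $\Pi^mh\to\E[h|\mc C]$ in $L^2$. Suppose that $I(U;X|S)\le t$. For $h=h(S)$ and $w=w(U)$, both bounded by $1$, Pinsker's inequality gives
\[
\bigl|\E[w(h-\Pi h)]\bigr|=\bigl|\E\bigl[(\E[w|X]-\E[w|S])\,\E[h|X]\bigr]\bigr|\le\sqrt{2t}.
\]
Hence $\E\bigl|\E[h-\Pi^mh|U]\bigr|\le m\sqrt{2t}$ for every $m$.

Let $V$ be a finite quantization of $S$, and take $h=\mathbf 1\{V=v\}$. It follows that $\Pr\{V=v|U\}-\E[\Pr\{V=v|\mc C\}|U]\to0$ in $L^1$ as $t\to0$, uniformly in $U$. Entropy is concave and uniformly continuous on the simplex, so $H(V|U)\ge H(V|\mc C)-o(1)$. Therefore
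\[
I(U;X)\le t+I(U;V)+I(X;S|V)\le I(V;\mc C)+I(X;S|V)+o(1).
\]
Here $I(V;\mc C)\le G(X;S)$, and $I(X;S|V)=I(X;S)-I(X;V)$ can be made arbitrarily small.
\end{proof}

In particular, the two bounds of \cite{polish} always coincide when the channel capacity is positive.

\subsection{Gaussian Observations}

For a random vector $V$, let $\DG(V|A)$ be the divergence of $P_{V|A}$ from the standard Gaussian law, averaged over $A$. Thus $\DG(V|A)=\DG(V)+I(V;A)$, and further conditioning can only increase it. For $q\in[0,1]$ we write
\[
V_q=\sqrt q\,V+\sqrt{1-q}\,N,
\]
where $N$ is standard Gaussian and independent of everything else. We need the following standard facts from filtering theory.

\begin{theorem}[{\cite[Chs.~7 and 8]{LS}}]\label{thm:filter}
Let $O_t=\int_0^tu_s\,ds+B_t$, where $B$ is a Brownian motion for a filtration $(\mc F_t)$ and $u$ is adapted with $\E\int_0^t|u_s|^2ds<\infty$. Let $\mc G\subset\mc F_0$ and $\hat u_t=\E[u_t|\mc G,O_{[0,t]}]$. Then $\hat B=O-\int\hat u\,ds$ is a Brownian motion for the filtration generated by $\mc G$ and $O$. The log-density of $O_{[0,t]}$ given $\mc G$, with respect to Wiener measure and evaluated at $O$, equals
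\[
\int_0^t\hat u_s\cdot d\hat B_s+\frac12\int_0^t|\hat u_s|^2ds.
\]
If $u$ is bounded and constant in time, then $d\hat u=\Sigma\,d\hat B$, where $\Sigma$ is the conditional covariance of $u$.
\end{theorem}

\begin{lemma}\label{lem:convex}
If $\E|V|^2<\infty$, then $q\mapsto\DG(V_q|A)$ is convex and nondecreasing and vanishes at $0$. If $\DG(V|A)<\infty$, it is continuous on $[0,1]$.
\end{lemma}
\begin{proof}
Let $O$ be a Brownian bridge from $0$ to $V$ on $[0,1]$. Then $(A,O_q/\sqrt q)$ has the law of $(A,V_q)$, and the density of $O_{[0,q]}$ given $A$ depends on the path only through $O_q$. So $\DG(V_q|A)=\frac12\int_0^q\E|\hat u_s|^2ds$ for $q<1$. The drift $(V-O_s)/(1-s)$ is a martingale, hence so is $\hat u$, and the integrand is nondecreasing. Data processing and lower semicontinuity of the divergence handle the endpoint $q=1$.
\end{proof}

\section{System Model, Definitions and Main Results}\label{sec:model}

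\subsection{System Model and Definitions}

Let $X$ take values in a Polish space and let $S$ be real-valued. For each block length $n$, let $\Theta_n$ be a set of unit vectors in $\R^{d_n}$. The source with direction $\theta\in\Theta_n$ is the pair $(X,Y)$ with
\begin{equation}
Y=S\theta+(I-\theta\theta^{\mathsf T})N, \label{eq:model}
\end{equation}
where $N$ is standard Gaussian in $\R^{d_n}$ and independent of $(X,S)$. The source emits $n$ i.i.d.\ samples, all with the same $\theta$. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$. Both know $P_{XS}$ and $\Theta_n$, but neither knows $\theta$. We make two assumptions.
\begin{itemize}
\item[(A1)] $\E S^4<\infty$ and $\DG(S|X)=\DG(S)+I(X;S)<\infty$.
\item[(A2)] $\Theta_n$ is an orbit of a closed group of orthogonal matrices. If $\theta$ has the invariant law $\pi_n$ on $\Theta_n$, the limit
\[
\iota(r)=\lim_{n\to\infty}\tfrac1n I(\theta;\sqrt{nr}\,\theta+N)
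\]
exists for every $r\ge0$.
\end{itemize}
If $S$ is standard Gaussian, (A1) says only that $I(X;S)<\infty$. Spheres, hypercubes and sets of coordinate vectors are examples of orbits.

Terminal $A$ may use a memoryless channel $W$ with Shannon capacity $C\in(0,\infty)$ a total of $n$ times. As in \cite{AC,polish}, a protocol consists of measurable maps that produce
\begin{itemize}
\item a random variable $K=\Phi(X^n)$ with a finite alphabet $\mc K$,
\item the channel input $T^n=\Lambda(X^n)$,
\item a random variable $L=\Psi(Y^n,Z^n)\in\mc K$, where $Z^n$ is the channel output.
\end{itemize}

\begin{definition}
A rate $H$ is achievable if there is a constant $c$ such that, for all $\epsilon,\gamma>0$ and all large $n$, some protocol satisfies
\begin{align}
\sup_{\theta\in\Theta_n}{\Pr}_\theta\{K\ne L\}&\le\epsilon, \label{eq:err}\\
|\mc K|&\le e^{cn}, \label{eq:card}\\
\tfrac1nH(K)&>H-\gamma. \label{eq:rate}
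\end{align}
The CR capacity $C_{CR}$ is the supremum of the achievable rates.
\end{definition}

\begin{definition}
For $q\in[0,1]$ let
\[
F_q=F^{(X,S_q)},\qquad \psi(q)=\DG(S_q),\qquad \phi(q)=\sup_{r\ge0}\Bigl[\iota(r)-\frac{r(1-q)}2\Bigr]\in[0,\infty].
\]
The price of alignment $q$ is
\[
\Delta(q)=\max_{p\in[0,1]}[\psi(p)-\phi(p)]-[\psi(q)-\phi(q)].
\]
For $t>0$ we put
\[
\Gamma(t)=\sup_{q:\ \Delta(q)<t}F_q\bigl(t-\Delta(q)\bigr).
\]
\end{definition}

The function $\psi$ is continuous. The function $\phi$ is lower semicontinuous, and $\phi(0)=0$ because $\iota(r)\le r/2$. So the maximum exists, and $\Delta$ is lower semicontinuous with minimum $0$.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Assume (A1), (A2) and $0<C<\infty$. Then
\begin{equation}
\Gamma(C)\le C_{CR}\le\Gamma(C+). \label{eq:bounds}
\end{equation}
The function $\Gamma$ is nondecreasing and left-continuous, and
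\begin{equation}
\Gamma(C+)=\begin{cases}\Gamma(C),& C\ne\Delta(1),\\ \max\{\Gamma(C),G(X;S)\},& C=\Delta(1).\end{cases} \label{eq:jump}
\end{equation}
Hence $C_{CR}=\Gamma(C)$ unless both $C=\Delta(1)$ and $G(X;S)>\Gamma(C)$. In that case the CR capacity jumps at $C$, with left limit $\Gamma(C)$ and right limit $G(X;S)$.
\end{theorem}

\begin{remark}
If $\Theta_n$ is a single point, then $\phi=0$, $\Delta(1)=0$ and $C_{CR}=F_1(C)$. This contains the model of \cite{polish} for $C>0$. Indeed, a Borel embedding followed by a randomized quantile transform turns any Polish-valued observation of Bob into an equivalent standard Gaussian $S$.
\end{remark}

For Gaussian sources and a completely unknown direction, the formula is explicit.

\begin{corollary}\label{cor:gauss}
Let $(X,S)$ be a centered Gaussian vector in $\R^2$ with $\Var S=1+\lambda\ge1$ and correlation coefficient $\rho$, where $0<|\rho|<1$. Let $\Theta_n$ be the unit sphere and $d_n/n\to\delta\in(0,\infty)$. Put
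\[
v(q)=\tfrac12\bigl[(\lambda+\delta)q-\log(1+\lambda q)+\delta\log(1-q)\bigr],\qquad s_q=\frac{\rho^2(1+\lambda)q}{1+\lambda q}.
\]
Let $q^*=(\lambda^2-\delta)/(\lambda^2+\lambda\delta)$ if $\lambda^2>\delta$, and $q^*=0$ otherwise. Then $\Delta(q)=v(q^*)-v(q)$, and for every $C\in(0,\infty)$,
\[
C_{CR}=\sup_{q:\ \Delta(q)<C}\ \frac12\log\frac{e^{2(C-\Delta(q))}-s_q}{1-s_q}\ >\ F_{q^*}(C).
\]
If $\lambda=0$, then $C_{CR}=C+\rho^4C^2/\delta+o(C^2)$ as $C\to0$, and $C_{CR}$ is not concave in $C$.
\end{corollary}

\begin{remark}
The number $q^*$ is the limiting squared overlap of $\theta$ with the leading principal component of Bob's samples \cite{Paul}. So the capacity always exceeds the classical formula for a beam of that quality. With a known direction, the capacity would be $C/(1-\rho^2)+o(C)$ as $C\to0$.
\end{remark}

Jumps occur already when the dimension is proportional to $n$.

\begin{corollary}\label{cor:cube}
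Let $S$ be standard Gaussian, $X=\sgn S$, $\Theta_n=\{\pm d_n^{-1/2}\}^{d_n}$ and $d_n/n\to\delta\in(0,0.4]$. Then
\[
C_{CR}\le1.64\,\delta<\log2\quad\text{if }0<C<\delta\log2,\qquad C_{CR}=\log2\quad\text{if }C>\delta\log2.
\]
\end{corollary}

This jump is a counterpart of the first-order transition to perfect learning in the binary perceptron \cite{Gyorgyi,GLM}. Our last result shows that the exception in Theorem~\ref{thm:main} cannot be removed by any formula in $P_{XS}$, $\iota$ and $W$.

\begin{theorem}\label{thm:value}
Let $S$ be standard Gaussian, $X=\sgn S$, and let $\Theta_n$ be the standard basis of $\R^{d_n}$. Let $W$ have finite alphabets and capacity $C\in(0,\log2)$. Both choices $d_n=\lceil e^{nC\pm n^{3/4}}\rceil$ give the same $\iota$, with $\Delta(1)=C$, $\Gamma(C)=C$ and $\Gamma(C+)=\log2$. With the plus sign $C_{CR}=\Gamma(C)$, and with the minus sign $C_{CR}=\Gamma(C+)$.
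\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout this section $\theta$ is drawn from $\pi_n$, independently of $(X^n,S^n)$.

\subsection{Likelihood Ratios}\label{sec:LR}

For each $n$, let $(K,S^n)$ be any pair independent of $\theta$ such that $K$ is finite-valued and
\begin{equation}
\sup_n\frac1n\sum_{i=1}^n\E S_i^4<\infty. \label{eq:m4}
\end{equation}
The $S_i$ need not be independent. Define $Y^n$ from $S^n$ by \eqref{eq:model}.

Let $\mc D=\{(a,b,r)\in[0,\infty)^3:a+b<1\}$. Under a reference measure $Q$, let $\mathbf A,\mathbf B,\mathbf R$ be independent standard Brownian motions in $\R^{n\times d_n}$, $\R^n$ and $\R^{d_n}$. For $z=(a,b,r)\in\mc D$ put $O_z=(\mathbf A_a,\mathbf B_b,\mathbf R_{nr})$, $\tau=1-a-b$ and
\[
\ell_z(\vartheta,s)=\tau^{-n/2}\exp\Bigl(\frac{|s|^2}2-\frac{|s-\mathbf A_a\vartheta-\mathbf B_b|^2}{2\tau}+\vartheta\cdot\mathbf R_{nr}-\frac{nr}2\Bigr).
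\]
For $|\vartheta|=1$ and $s\in\R^n$, this is a $Q$-martingale in each of $a,b,r$, and $\ell_0=1$. We let the three paths up to time $z$, given $\theta$ and the source variables, have density $\ell_z(\theta,S^n)$ with respect to $Q$. The density of $O_z$ given $K$ is then
\[
\Xi_z=\iint\ell_z(\vartheta,s)\,\pi_n(d\vartheta)\,P_{S^n|K}(ds|K).
\]

Completing the square describes this law explicitly. Given $(\theta,S^n)$, the vector $\mathbf R_{nr}$ and the $n$ rows of $(\mathbf A_a,\mathbf B_b)$ are independent. Moreover,
\begin{equation}
\mathbf R_{nr}\sim\mc N(nr\theta,nrI),\qquad \text{row }i\sim\mc N\bigl(S_iw,\ \operatorname{diag}(aI,b)-ww^{\mathsf T}\bigr),\quad w=(a\theta,b). \label{eq:rows}
\end{equation}
We may therefore identify $\mathbf A_a/\sqrt a$ with $Y^n_a$. Writing $\Xi_a=\Xi_{(a,0,0)}$, we have $\E\log\Xi_a=\DG(Y_a^n|K)$.

We call the sequence $(K,S^n)$ \emph{regular} if $\E|\log\Xi_z-\E\log\Xi_z|=o(n)$ for every rational $z\in\mc D$. The next two statements are proved in the appendix.

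\begin{lemma}\label{lem:var}
For each $z\in\mc D$ we have $\E|\log\Xi_z|=O(n)$, and the following hold.
\begin{enumerate}
\item Let $K$ be a function of a source variable $\Omega$, given which the $S_i$ are independent. Then $\E\Var(\log\Xi_z|\Omega)=O(n)$.
\item Let $K=U^n$, where the $(U_i,S_i)$ are i.i.d.\ with a fixed law and $\Pr\{U_i=u|S_i\}\ge c_0>0$ for all $u$. Then $\Var\log\Xi_z=O(n)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:free}
Let $(K,S^n)$ be regular and let $\psi_n(q)=\frac1n\DG(S_q^n|K)$. Then, for every $a\in(0,1)$,
\[
\frac1n\log\Xi_a-\max_{q\in[0,1]}[\psi_n(aq)-\phi(q)]\longrightarrow0\quad\text{in }L^1.
\]
\end{proposition}

Let $\Xi^0_a$ be the likelihood ratio for constant $K$ and i.i.d.\ $S_i\sim P_S$. By these two statements,
\begin{equation}
\E\log\Xi_a^0=nM_a+o(n),\qquad\Var\log\Xi^0_a=O(n),\qquad\text{where } M_a=\max_q[\psi(aq)-\phi(q)]. \label{eq:null}
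\end{equation}
Put $\kappa(a)=\DG(S|X)-\DG(S_a|X)$, which tends to $0$ as $a\to1$ by Lemma~\ref{lem:convex}. Convexity and data processing give $\psi(q)-\psi(aq)\le\psi(1)-\psi(a)\le\kappa(a)$. Hence
\begin{equation}
M_1-\kappa(a)\le M_a\le M_1. \label{eq:Ma}
\end{equation}

\subsection{Proof of the Lower Bound in Theorem \ref{thm:main}}

Fix $q$ with $\Delta(q)<C$, and a variable $U$ with $U-X-S$ and $I(U;X|S_q)<C-\Delta(q)$. Since $F_q$ is continuous, it suffices to achieve $H=I(U;X)$. By quantizing $U$ and then replacing it with a uniform symbol with small probability, we may assume that $U$ is finite-valued and $P_{U|X}\ge c_0>0$.

For i.i.d.\ $(U_i,X_i,S_i)$, the information density of $U^n$ and $Y^n_a$ is $i(U^n;Y_a^n)=\log\Xi_a-\log\Xi_a^0$, where $\Xi_a$ is formed with $K=U^n$. By Lemma~\ref{lem:var}, Proposition~\ref{prop:free} and \eqref{eq:null}, $\frac1n i(U^n;Y^n_a)$ converges in probability to
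\[
\max_p[\DG(S_{ap}|U)-\phi(p)]-M_a\ \ge\ \DG(S_{aq}|U)-\phi(q)-M_1.
\]
As $a\to1$, the right-hand side tends to $I(U;S_q)-\Delta(q)$, which exceeds $H-C$. We can therefore fix $a<1$, $\beta\in\R$ and $\sigma,R>0$, with $\sigma$ arbitrarily small, such that
\begin{equation}
\Pr\{i(U^n;Y_a^n)\ge n\beta\}\to1,\qquad H+2\sigma-\beta<R<C. \label{eq:beta}
\end{equation}

{\bf Code Construction}: For $j=1,\dots,N_1=\lceil e^{n(H+2\sigma)}\rceil$, draw independently a codeword $U^n(j)\sim P_U^n$, a mark $\eta_j$ uniform on $[0,1]$, and a bin index uniform on a set of size $N_2=\lceil e^{nR}\rceil$.

{\bf Encoder}: We use rejection sampling (cf.\ \cite{HJMR}). Let $\mc T=\{(u^n,x^n):|i(u^n;x^n)-nH|\le n\sigma\}$. Let $K$ be the first $j$ with $(U^n(j),X^n)\in\mc T$ and $\eta_j\le e^{i(U^n(j);X^n)-n(H+\sigma)}$. If there is none, set $K=0$ and count this as an error. The bin index of $K$ is sent over $W$ with a code whose maximal error probability vanishes.

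{\bf Decoder}: Terminal $B$ decodes the bin index and outputs the index in that bin with the largest posterior probability given $Y^n$.

{\bf Verification of \eqref{eq:err}--\eqref{eq:rate}}: Let $p(x^n)=P^n_{U|X}\{u^n:(u^n,x^n)\in\mc T\,|\,x^n\}$. By the law of large numbers, $p(X^n)\to1$ in probability. Given $x^n$, each codeword is accepted with probability $p(x^n)e^{-n(H+\sigma)}$, and an accepted codeword has the law $P^n_{U|X}(\cdot|x^n)$ conditioned on $\mc T$. Thus $\Pr\{K=0\}\to0$, and the law of $(U^n(K),Y_a^n)$ is within $o(1)$ of that of $(U^n,Y^n_a)$ in total variation.

Compare the decoder with a randomized one that forms $Y_a^n$ and looks for a unique $j$ in the bin with $i(U^n(j);Y_a^n)\ge n\beta$. By \eqref{eq:beta}, the index $K$ passes this test with probability tending to one. For each fixed $j$, the codeword $U^n(j)$ is independent of $Y_a^n$, so it passes with probability at most $e^{-n\beta}$. The bins are independent of $K$, of the codewords and of $Y_a^n$. Hence a wrong index in the bin passes with probability at most $N_1e^{-n\beta}/N_2\to0$. So there is a realization of the code for which the randomized decoder has vanishing error. The maximum posterior decoder does at least as well.

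This error probability is an average over $\theta$. But the density of $Y^n$ given $K=k$, relative to the standard Gaussian law, is $\int p_k(\vartheta\cdot y_1,\dots,\vartheta\cdot y_n)\pi_n(d\vartheta)$, where $p_k$ is the corresponding density of $S^n$. It is invariant under the group in (A2). With ties broken by index, the decoder is invariant too, so its error probability is the same for every $\theta\in\Theta_n$. This proves \eqref{eq:err}.

Condition \eqref{eq:card} holds with $c=H+1$. For a fixed code and $j\ge1$, Markov's inequality gives
\[
\Pr\{K=j\}\le\Pr\{i(u^n(j);X^n)\ge n(H-\sigma)\}\le e^{-n(H-\sigma)}.
\]
Hence $H(K)\ge(1-o(1))n(H-\sigma)$, which proves \eqref{eq:rate}. \qed

\subsection{Proof of the Upper Bound in Theorem \ref{thm:main}}

Let $H>0$ be achievable and fix $R\in(0,H)$. Take protocols with errors at most $\epsilon_n\to0$, with $|\mc K|\le e^{cn}$, and with $\liminf\frac1nH(K)\ge H$. Note that $R<H(X)\in(0,\infty]$, since $K$ is a function of $X^n$. Let $D_q(x)=\DG(S_q|X=x)$.

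{\bf Step 1: Restriction to a regular event.} We have $H(K)\le nR+cn\Pr\{P_K(K)\le e^{-nR}\}+1$, so this probability stays bounded away from zero. Let $\epsilon_n\to0$ slowly enough. By Markov's inequality and the law of large numbers, the event $\mc A_n\in\sigma(X^n)$ on which
\begin{equation}
\begin{gathered}
P_K(K)\le e^{-nR},\qquad \Pr\{K\ne L|X^n\}\le\sqrt{\epsilon_n},\\
\frac1n\sum_i\E[S_i^4|X_i]\le\E S^4+1,\qquad\frac1n\sum_iD_1(X_i)\le\DG(S|X)+\epsilon_n
\end{gathered}\label{eq:good}
\end{equation}
also has probability bounded away from zero for large $n$.

Let $h_n(z)=\frac1n\E[\log\Xi_z|X^n]$, and enumerate the rational points $z_1,z_2,\dots$ of $\mc D$. By Lemma~\ref{lem:var}, each $h_n(z_j)$ is bounded in $L^1$. For fixed $k$, Markov's inequality and the pigeonhole principle thus give a subevent of $\mc A_n$ on which each of $h_n(z_1),\dots,h_n(z_k)$ varies by at most $1/k$. Its probability is bounded below independently of $n$. Letting $k$ grow slowly with $n$, we obtain events $\mc E_n\subset\mc A_n$ in $\sigma(X^n)$, with $\Pr\{\mc E_n\}\ge n^{-1/2}$, on which every fixed $h_n(z_j)$ varies by $o(1)$.

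A tilde will denote conditioning on $\mc E_n$. This changes only the law of $X^n$, and \eqref{eq:m4} still holds by \eqref{eq:good}. We claim that $(K,S^n)$ is regular under $\tilde P$. First, Lemma~\ref{lem:var} with $\Omega=X^n$ and the Cauchy--Schwarz inequality give
\[
\tilde\E|\log\Xi_z-nh_n(z)|\le\bigl(O(n)/\Pr\{\mc E_n\}\bigr)^{1/2}=o(n).
\]
Second, by Bayes' rule the new likelihood ratio satisfies $\tilde\Xi_z/\Xi_z=\Pr\{\mc E_n|K,O_z\}/\Pr\{\mc E_n|K\}$. For any $\sigma$-field $\mc G$ we have $\tilde\E[1/\Pr\{\mc E_n|\mc G\}]\le1/\Pr\{\mc E_n\}$. By Jensen's inequality, $\tilde\E|\log\tilde\Xi_z-\log\Xi_z|\le\log n$. The claim follows.

Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $\tilde P_X$ be the law of $X_J$ under $\tilde P$. Then
\[
nD(\tilde P_X\|P_X)\le D(\tilde P_{X^n}\|P_X^n)=-\log\Pr\{\mc E_n\}=o(n).
\]
So the measure $\mu=\min\{\tilde P_X,P_X\}$ has mass $1-\beta_n$ with $\beta_n\to0$. As $D_1$ is $P_X$-integrable, $\int D_1d\mu\to\DG(S|X)$. The last condition in \eqref{eq:good} now yields
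\begin{equation}
\int D_1\,d(\tilde P_X-\mu)\to0. \label{eq:UI}
\end{equation}

{\bf Step 2: The information in Bob's samples.} Let $R_n=\frac1n\tilde H(K)$. By \eqref{eq:good}, $R_n\ge R-o(1)$. Under $\tilde P$ the channel is unchanged, so $\tilde I(K;Z^n|Y^n)\le\tilde I(T^n;Z^n)\le nC$. Fano's inequality and \eqref{eq:good} give
\begin{equation}
R_n\le C+\tfrac1n\tilde I(K;Y^n)+o(1). \label{eq:fano}
\end{equation}
Fix $a\in(0,1)$. We have
\begin{align*}
\tilde I(K;Y^n)-\tilde I(K;Y_a^n)&\overset{(a)}\le\tilde\DG(Y^n|K)-\tilde\DG(Y_a^n|K)\\
&\overset{(b)}\le\tilde\DG(Y^n|X^n,\theta)-\tilde\DG(Y_a^n|X^n,\theta)\\
&=n\int(D_1-D_a)\,d\tilde P_X\overset{(c)}\le n\kappa(a)+o(n).
\end{align*}
Here $(a)$ is data processing and $(c)$ follows from \eqref{eq:UI}. For $(b)$, the chain rule shows that the difference is the conditional divergence of $Y^n$ given $(Y_a^n,K)$ from a fixed Gaussian kernel, and this grows under further conditioning.

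Let $\psi_n(q)=\frac1n\tilde\DG(S^n_q|K)$. Then
\begin{align*}
\tilde I(K;Y_a^n)&\overset{(d)}\le\tilde\E\log\tilde\Xi_a-\tilde\E\log\Xi_a^0\\
&\overset{(e)}=n\max_q[\psi_n(aq)-\phi(q)]-nM_a+o(n).
\end{align*}
Here $(d)$ holds because $D(\tilde P_{Y_a^n}\|P_{Y_a^n})\ge0$. In $(e)$ we used Proposition~\ref{prop:free} under $\tilde P$, and \eqref{eq:null} together with $\Pr\{\mc E_n\}\ge n^{-1/2}$. Since $\psi_n$ is nondecreasing, \eqref{eq:Ma} and \eqref{eq:fano} give
\begin{equation}
R_n\le C+\max_q[\psi_n(q)-\phi(q)]-M_1+2\kappa(a)+o(1). \label{eq:multi}
\end{equation}

{\bf Step 3: Single-letterization.} Let $U=(K,X^{J-1},J)$. Since $K$ and $\mc E_n$ are determined by $X^n$, the chain rule gives
\begin{equation}
D(\tilde P_{X_J|U}\|P_X|\tilde P_U)=\tfrac1nD(\tilde P_{X^n|K}\|P_X^n|\tilde P_K)=R_n-\tfrac1n\log\Pr\{\mc E_n\}=R_n+o(1). \label{eq:sl1}
\end{equation}
Given $X^{i-1}$, the vector $S_q^{i-1}$ is independent of $(K,S_{q,i})$, also under $\tilde P$. Hence
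\begin{equation}
\psi_n(q)=\frac1n\sum_i\tilde\DG(S_{q,i}|K,S_q^{i-1})\le\frac1n\sum_i\tilde\DG(S_{q,i}|K,X^{i-1})=\tilde\DG(S_{q,J}|U). \label{eq:sl2}
\end{equation}

We now correct the marginal of $X_J$. Let $V$ be a bit that, given all other variables, equals $1$ with probability $(d\mu/d\tilde P_X)(X_J)$. If $V=1$, set $(U',X)=(U,X_J)$. If $V=0$, let $U'$ be a new symbol and draw $X$ from $(P_X-\mu)/\beta_n$. Then $X\sim P_X$, and we generate $S$ from $X$ by $P_{S|X}$. Conditioning also on $V$ increases the left side of \eqref{eq:sl1} by at most $H(V)$. Therefore
\[
I(U';X)\le R_n+o(1)+H(V)+\beta_n\log(1/\beta_n)=R_n+o(1).
\]
Conditioning on $V$ in \eqref{eq:sl2} and using \eqref{eq:UI}, we get, uniformly in $q$,
\[
\psi_n(q)\le\DG(S_q|U')+\int D_1\,d(\tilde P_X-\mu)=\psi(q)+I(U';S_q)+o(1).
\]
If $I(U';X)<R$, adjoin to $U'$ a finite quantization of $X$ of entropy greater than $R$, erased with the probability that makes $I(U';X)=R$. The last two bounds remain valid. So we may assume $R\le I(U';X)\le R_n+o(1)$.

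Let $q_n$ attain the maximum in \eqref{eq:multi}. Substituting the two bounds gives
\[
I(U';X|S_{q_n})+\Delta(q_n)\le C+2\kappa(a)+o(1).
\]
Hence $R\le\Gamma(t)$ for every $t>C+2\kappa(a)$. Letting $a\to1$ and $R\to H$ gives $H\le\Gamma(C+)$. \qed

\subsection{Proof of \eqref{eq:jump}}

Clearly $\Gamma$ is nondecreasing. It is left-continuous because each $F_q$ is continuous. Take $t_k\downarrow C$ and $q_k\to q$ with $\Delta(q_k)<t_k$ and $F_{q_k}(t_k-\Delta(q_k))\to\Gamma(C+)$. By lower semicontinuity, $\Delta(q)\le\liminf\Delta(q_k)\le C$.

For $p\le p'$ we can arrange $U-X-S_{p'}-S_p$, so that
\[
0\le I(U;S_{p'})-I(U;S_p)\le I(X;S_{p'})-I(X;S_p).
\]
The map $p\mapsto I(X;S_p)$ is continuous by Lemma~\ref{lem:convex}. Thus $F_{q_k}(t_k-\Delta(q_k))\le F_q(C-\Delta(q)+o(1))$, and Lemma~\ref{lem:F} gives $\Gamma(C+)\le F_q(C-\Delta(q))$.

If $\Delta(q)<C$, this bound is at most $\Gamma(C)$. If $\Delta(q)=C$, it equals $G(X;S_q)$. For $q<1$, the law of $(X,S_q)$ is equivalent to the product of its marginals, so $G(X;S_q)=0$. Hence $\Gamma(C+)>\Gamma(C)$ forces $q=1$, $C=\Delta(1)$ and $\Gamma(C+)\le G(X;S)$. Conversely, if $C=\Delta(1)$, then $\Gamma(C+)\ge F_1(0)=G(X;S)$. This completes the proof of Theorem~\ref{thm:main}. \qed

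\section{Proofs of the Corollaries and of Theorem \ref{thm:value}}\label{sec:examples}

\subsection{Proof of Corollary \ref{cor:gauss}}

Spherical inputs asymptotically attain the capacity of the Gaussian channel, so $\iota(r)=\frac\delta2\log(1+r/\delta)$. This gives $\phi(q)=-\frac\delta2[q+\log(1-q)]$. Also $\psi(q)=\frac12[\lambda q-\log(1+\lambda q)]$. Thus $\psi-\phi=v$ and $\Delta(1)=\infty$. The derivative
\[
v'(q)=\frac q2\Bigl[\frac{\lambda^2}{1+\lambda q}-\frac\delta{1-q}\Bigr]
\]
shows that $q^*$ maximizes $v$, and that $v'(q^*)=0$ in both cases.

The Gaussian pair $(X,S_q)$ has squared correlation $s_q$, so $F_q(t)=\frac12\log\frac{e^{2t}-s_q}{1-s_q}$ by \cite{gaussian}. Theorem~\ref{thm:main} now gives the formula. Since $\Delta'(q^*)=0$ and $s_q$ has positive derivative, $F_q(C-\Delta(q))$ has positive derivative at $q^*$. This proves the strict inequality.

Let $\lambda=0$ and $C\to0$. Then $\Delta(q)<C$ forces $q\to0$, and uniformly over these $q$,
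\[
F_q(C-\Delta(q))-C=(1+o(1))\rho^2qC-(1+o(1))\delta q^2/4.
\]
The supremum is $(1+o(1))\rho^4C^2/\delta$. So $C_{CR}/C$ exceeds $1$ and tends to $1$ as $C\to0$. This is impossible for a nonnegative concave function. \qed

\subsection{Proof of Corollary \ref{cor:cube}}

Here $\psi=0$, so $\Delta=\phi$. We have $\iota(r)=\delta I_2(r/\delta)$, where $I_2(s)$ is the mutual information of a uniform sign in Gaussian noise at signal-to-noise ratio $s$. Hence $\Delta(1)=\delta\log2$. For $C>\Delta(1)$ we get $\log2=G(X;S)\le C_{CR}\le H(X)=\log2$.

The Bhattacharyya bound gives $I_2(s)\ge(1-e^{-s/2})\log2$. Let $u=1-q>0$. Taking $r=2\delta\log(1/u)$ in the definition of $\phi$ yields
\[
\Delta(1)-\Delta(q)\le\delta u\log(2/u).
\]
The two conditional laws of $S_q$ given $X$ have common mass
\[
\alpha=2\Pr\{\sgn S_q\ne X\}=\tfrac2\pi\arcsin\sqrt u\ge\tfrac2\pi\sqrt u.
\]
So the channel from $X$ to $S_q$ is a degraded version of an erasure channel with erasure probability $\alpha$. It follows that $I(U;S_q)\le(1-\alpha)I(U;X)$ and $F_q(t)\le t/\alpha$. For $C<\Delta(1)$ we conclude that
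\[
C_{CR}=\Gamma(C)\le\frac{\pi\delta}2\max_{0<u\le1}\sqrt u\log\frac2u=\frac{\pi\sqrt2}e\,\delta\le1.64\,\delta. \tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:value}}

By the coding theorem for orthogonal signals \cite{Gallager}, $\iota(r)=\min\{r/2,C\}$. Hence $\Delta(q)=\phi(q)=Cq$. Lemma~\ref{lem:convex} gives $I(U;S_q)\le qI(U;S)\le qI(U;X)$. So $F_q(C-Cq)\le C$ for $q<1$, with equality at $q=0$. Thus $\Gamma(C)=C$, and $\Gamma(C+)=\log2$ by \eqref{eq:jump}.

For $j\le d_n$, let $x_j\in\{\pm1\}^n$ list the signs of the $j$th coordinates of Bob's samples. The word indexed by $\theta$ equals $X^n$. The other words, which we call decoys, are i.i.d.\ uniform and independent of $(X^n,Z^n)$.

{\bf Minus sign}: Alice sets $K=X^n$ and sends a random bin index with $\lceil e^{nC-n^{2/3}}\rceil$ values. By Feinstein's lemma and Chebyshev's inequality, $W$ carries this index with vanishing error. A different word in Bob's list falls into the same bin with probability at most $d_ne^{-nC+n^{2/3}}\to0$. For a fixed binning, the error probability does not depend on $\theta$. So $\log2$ is achievable.

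{\bf Plus sign}: Take protocols with vanishing error that satisfy \eqref{eq:card}. Let $\theta$ be uniform and let $w(x)=2^n\Pr\{X^n=x|Z^n\}$. Since $Y^n$ is independent of $\theta$, the posterior probability of direction $j$ given $(Y^n,Z^n)$ is proportional to $w(x_j)$.

Put $m=e^{nC+n^{2/3}}$, so that $m=o(d_n)$. The variable $\log w(X^n)$ is the information density of $T^n$ and $Z^n$. The Chebyshev estimate in Wolfowitz's strong converse \cite{Gallager} therefore gives $\Pr\{w(X^n)\le m\}\to1$.

Condition on $(X^n,Z^n)$. The truncated decoy weights $w(x_j)\mathbf 1\{w(x_j)\le m\}$ are i.i.d.\ with variance at most $m$. Their mean $\Pr\{w(X^n)\le m|Z^n\}$ tends to $1$ in probability. So the total weight is at least $d_n/2$ with high probability. The decoys with $\Phi(x_j)=K$ have expected total weight at most $d_nP(K|Z^n)$. By Markov's inequality, with high probability,
\[
P(K|Y^n,Z^n)\le2m/d_n+2nP(K|Z^n).
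\]
As the error vanishes, the left side is at least $1/2$ with high probability, and then $P(K|Z^n)\ge1/(5n)$ for large $n$. With \eqref{eq:card} this gives $H(K|Z^n)=o(n)$. Hence $H(K)\le nC+o(n)$. \qed

\section{Conclusions}\label{sec:concl}

We considered CR generation when the correlation lies along one unknown direction of the receiver's high-dimensional observation. Under (A1) and (A2), the CR capacity is an envelope of shifted Ahlswede--Csisz\'ar functions at all but at most one channel capacity. Its only possible discontinuity arises when perfect alignment becomes affordable and releases the common part of the source. Lower-order terms can decide the value at that point. Several hidden directions, unknown directions at both terminals and uncertainty sets without symmetry are not covered here. Neither are the discontinuities in the outage or error probability considered in \cite{fading,epsUCR}.

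\appendices
\section{Proofs of Lemma \ref{lem:var} and Proposition \ref{prop:free}}

We use the setting of Section~\ref{sec:LR}. Brackets $\langle\cdot\rangle$ denote the average over independent draws $(\vartheta,s)$ and $(\vartheta',s')$ from the posterior of $(\theta,S^n)$ given $(K,O_z)$. By the form of $\ell_z$, conditioning on the whole paths up to time $z$ gives the same posterior. A posterior draw has the same joint law with $(K,O_z)$ as the true pair. Implied constants are uniform on compact subsets of $\mc D$. Put
\[
f_n(z)=\tfrac1n\E\log\Xi_z,\qquad\omega_n(z)=\tfrac1n\E|\log\Xi_z-\E\log\Xi_z|.
\]

\subsection{Derivatives}

Let $g=(s-\mathbf A_a\vartheta-\mathbf B_b)/\tau$, and define $g'$ likewise from the second draw. By \eqref{eq:rows}, the value of $g$ at the true pair has conditional law $\mc N(S^n,\frac{a+b}\tau I)$. So $\E\langle|g|^4\rangle=O(n^2)$.

Let one of $\mathbf A,\mathbf B,\mathbf R$ run while the other two are frozen. By Girsanov's theorem, its drift is the corresponding gradient of $\log\ell_z$ at the true pair, namely $g\theta^{\mathsf T}$, $g$ or $\theta$. By Theorem~\ref{thm:filter}, $f_n$ is absolutely continuous along coordinate lines, with
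\begin{equation}
\partial_af_n=\frac1{2n}\E\langle(g\cdot g')(\vartheta\cdot\vartheta')\rangle,\qquad\partial_bf_n=\frac1{2n}\E\langle g\cdot g'\rangle,\qquad\partial_rf_n=\frac{q_n}2, \label{eq:der}
\end{equation}
where $q_n(z)=\E|\langle\vartheta\rangle|^2\in[0,1]$. In particular, the $f_n$ are locally Lipschitz uniformly in $n$. By Jensen's inequality, $q_n$ is nondecreasing in each coordinate.

For $z\le z'$ coordinatewise, Theorem~\ref{thm:filter} also gives $\E|\log\Xi_{z'}-\log\Xi_z|=O(n|z'-z|+\sqrt n)$. Since $\Xi_0=1$, this proves $\E|\log\Xi_z|=O(n)$. Comparing two arbitrary points with their coordinatewise minimum, we further obtain
\begin{equation}
|\omega_n(z)-\omega_n(z')|=O(|z-z'|+n^{-1/2}). \label{eq:equi}
\end{equation}

\subsection{Proof of Lemma \ref{lem:var}}

For the first part, condition on $(\Omega,\theta)$. The rows $(A_i,B_i)$ of $(\mathbf A_a,\mathbf B_b)$ and the vector $\mathbf R_{nr}$ are then independent, and we apply the Efron--Stein inequality \cite{BLM}. Since $\log\Xi_z$ is $1$-Lipschitz in $\mathbf R_{nr}$, this vector contributes at most $nr$ by the Gaussian Poincar\'e inequality.

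Replace row $i$ by a conditionally independent copy $(A_i^*,B_i^*)$, generated from a copy $S_i^*$ of $S_i$. Call the resulting likelihood ratio $\Xi^*$. By Jensen's inequality,
\[
\frac{\Xi^*}{\Xi_z}\ge\Bigl\langle e^{-(s_i-A_i^*\vartheta-B_i^*)^2/2\tau}\Bigr\rangle\ge\exp\Bigl(-\frac{\langle(s_i-A_i^*\vartheta-B_i^*)^2\rangle}{2\tau}\Bigr).
\]
We have $\E\langle s_i^4\rangle=\E S_i^4$. By \eqref{eq:rows}, $A_i^*\vartheta+B_i^*$ is conditionally Gaussian, with mean at most $|S_i^*|$ in absolute value and variance at most $1$. Hence
\[
\E(\log\Xi_z-\log\Xi^*)_+^2=O(1+\E S_i^4).
\]
Summing over $i$ gives $\E\Var(\log\Xi_z|\Omega,\theta)=O(n)$. By group invariance, $\E[\log\Xi_z|\Omega,\theta]$ does not depend on $\theta$. This proves the first part.

For the second part, condition on $\theta$ only and resample $U_i$ together with row $i$. The density of $P_{S|U=u}$ with respect to $P_S$ lies in $[c_0,1/c_0]$. So changing $U_i$ alters $\log\Xi_z$ by at most $2\log(1/c_0)$, and the same estimate applies. \qed

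\subsection{Proof of Proposition \ref{prop:free}}

By regularity and \eqref{eq:equi}, $\omega_n\to0$ locally uniformly on $\mc D$. It is therefore enough to find the asymptotics of $f_n(a,0,0)$.

{\bf Step 1: An approximate differential equation.} We show that
\begin{equation}
e_n:=\partial_af_n-q_n\partial_bf_n\longrightarrow0\quad\text{in }L^1\text{ on compact subsets of }\mc D. \label{eq:HJ}
\end{equation}
By \eqref{eq:der} and the Cauchy--Schwarz inequality, $e_n^2=O(\E\langle(\vartheta\cdot\vartheta'-q_n)^2\rangle)$. Let $m$ and $\Sigma$ be the posterior mean and covariance of $\theta$, and let $\|\Sigma\|\le1$ be the Frobenius norm. The posterior variance of $\vartheta\cdot\vartheta'$ is $\|\Sigma\|^2+2m^{\mathsf T}\Sigma m\le3\|\Sigma\|$. Hence
\begin{equation}
\E\langle(\vartheta\cdot\vartheta'-q_n)^2\rangle\le3\E\|\Sigma\|+\E\bigl||m|^2-q_n\bigr|. \label{eq:overlap}
\end{equation}

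Fix $(a,b)$ and let $r$ vary. By Theorem~\ref{thm:filter}, $m_r$ is a martingale and $\partial_rq_n=n\E\|\Sigma\|^2$. So $\int_0^\infty\E\|\Sigma\|^2dr\le1/n$, which controls the first term in \eqref{eq:overlap}.

For $h>0$, the same theorem shows that $\frac2{nh}(\log\Xi_{(a,b,r+h)}-\log\Xi_{(a,b,r)})$ equals $\frac1h\int_r^{r+h}|m_t|^2dt$ plus a term of $L^2$ norm at most $2/\sqrt{nh}$. For $t\in[r,r+h]$, the martingale property gives $\E\bigl||m_t|^2-|m_r|^2\bigr|\le2\sqrt{q_n(r+h)-q_n(r)}$. Consequently,
\[
\E\bigl||m_r|^2-q_n(r)\bigr|\le\frac2h\bigl(\omega_n(r)+\omega_n(r+h)\bigr)+\frac4{\sqrt{nh}}+4\sqrt{q_n(r+h)-q_n(r)}.
\]
Moreover, $\int_0^\infty[q_n(r+h)-q_n(r)]dr\le h$. Integrating over a compact set and letting $n\to\infty$, and then $h\to0$, proves \eqref{eq:HJ}.

{\bf Step 2: Interpolation.} At $a=0$ the likelihood ratio factorizes, so that, locally uniformly,
\[
f_n(0,b,r)=\psi_n(b)+\xi(r)+o(1),\qquad\xi(r)=r/2-\iota(r).
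\]
The function $\xi$ is convex and Lipschitz by \eqref{eq:der}, and $\phi(q)=\sup_{r\ge0}[rq/2-\xi(r)]$.

Fix $a\in(0,1)$, a number $0<\epsilon<(1-a)/2$ and a smooth nondecreasing function $\chi:[0,1]\to[0,\infty)$. Average $f_n$ over shifts in the positive orthant with a smooth kernel whose width tends to zero fast enough with $n$. On any fixed compact set, this makes $f_n$ smooth and changes it by $o(1)$. It preserves \eqref{eq:HJ}, and it preserves the range and monotonicity of $q_n=2\partial_rf_n$. So we may assume that $f_n$ is smooth.

For $t\in[0,1]$, let $z(t)=(a(1-t),b(t),r(t))$ solve
\[
\dot b=a\,q_n(z),\qquad\dot r=\chi(q_n(z)),\qquad(b(0),r(0))\in[0,\epsilon]^2.
\]
These paths stay in a compact subset of $\mc D$ that does not depend on $n$. With $p(t)=q_n(z(t))$ we have
\[
\frac d{dt}f_n(z(t))=-a\,e_n(z(t))+\tfrac12p(t)\chi(p(t)).
\]
The divergence of the vector field is $a\partial_bq_n+\chi'\partial_rq_n\ge0$. By Liouville's formula, the injective map $(b(0),r(0))\mapsto(b(t),r(t))$ has Jacobian at least $1$. By \eqref{eq:HJ}, the average of $\int_0^1|e_n(z(t))|dt$ over the initial points therefore tends to $0$. For a suitable initial point we obtain
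\begin{equation}
f_n(a,0,0)=\psi_n\Bigl(a\int_0^1p\Bigr)+\xi\Bigl(\int_0^1\chi(p)\Bigr)-\frac12\int_0^1p\,\chi(p)+O(\epsilon)+o(1). \label{eq:sum}
\end{equation}

{\bf Step 3: Two choices of $\chi$.} Every subsequence has a further subsequence along which $\psi_n$ converges locally uniformly on $[0,1)$ to a convex nondecreasing function $\bar\psi$. It suffices to show that $f_n(a,0,0)\to\max_q[\bar\psi(aq)-\phi(q)]$ along such a subsequence.

For the lower bound, fix $q$ and let $\chi$ be the constant $2a\bar\psi'(aq)$, using the right derivative. By convexity, $\bar\psi(ap)-\chi p/2$ is minimized at $p=q$. Letting $n\to\infty$ and $\epsilon\to0$ in \eqref{eq:sum} gives
\[
\liminf f_n(a,0,0)\ge\bar\psi(aq)+\xi(\chi)-\chi q/2\ge\bar\psi(aq)-\phi(q).
\]

For the upper bound, let $\eta>0$ and $\phi_\eta(q)=\max_{r\ge0}[rq/2-\xi(r)-\eta r^2]$. The maximizer $\chi_\eta(q)$ is unique, continuous and nondecreasing in $q$, and it satisfies $\xi(\chi_\eta(q))-q\chi_\eta(q)/2\le-\phi_\eta(q)$. Apply Jensen's inequality to the first two terms of \eqref{eq:sum}, and let $\chi$ approximate $\chi_\eta$ uniformly. This gives
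\[
\limsup f_n(a,0,0)\le\max_q[\bar\psi(aq)-\phi_\eta(q)].
\]
The functions $\phi_\eta$ are continuous and increase to $\phi$ as $\eta\to0$. By compactness of $[0,1]$, the right side decreases to $\max_q[\bar\psi(aq)-\phi(q)]$. \qed

\end{document}
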